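# A short existence proof for generalized extended nonlinear quasi-variational inequalities under a contraction condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the existence theorem of Thakur and Postolache, with a needed correction to its step-size hypothesis. The data are three relaxed cocoercive Lipschitz mappings, a Lipschitz set-valued mapping, and a moving convex set whose projection is Lipschitz in the parameter. We assume the contraction inequality on which the original argument rests. The proof consists of one Lipschitz estimate and one induction, and uses no fixed point theorem. It allows unbounded closed values and gives geometric error bounds. A planar example shows that the printed step-size condition implies neither the contraction inequality nor solvability. Under the contraction inequality and a condition on the selections, we also prove convergence of the associated Ishikawa scheme.

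**MSC:** 47J20; 47H04; 65K15

**Keywords:** quasi-variational inequality; projection method; relaxed cocoercive mapping; set-valued Lipschitz mapping

## 1 Introduction

Since the work of Lions and Stampacchia [1], a standard way to solve a variational inequality has been to write it as a projection equation and iterate; see Kinderlehrer and Stampacchia [2]. Chan and Pang [3] studied problems with both a moving constraint set and a set-valued operator. Noor *et al.* [4] treated quasi-variational inequalities with two auxiliary mappings. Thakur and Postolache [5] combined these features for the sum of a single-valued and a set-valued operator. Their main result, [5, Theorem 3.1], asserts that a solution exists.

Two contraction arguments are customary for such problems. The first, followed in [5], collects all possible projection steps into a set $F(x)$. It estimates the Hausdorff distance between $F(x)$ and $F(y)$ through approximate selections, removes the approximation parameter, and applies the theorem of Nadler [6]. That theorem requires closed values, which $F$ need not have (Remark 2).

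The second argument constructs convergent sequences of points and selections. For related inclusions, see Agarwal *et al.* [7] and Liu *et al.* [8]. The usual selection rule, which appears in [5, Algorithm 1], loses a factor $1+1/(n+1)$ at step $n$. One must then control varying contraction factors and pass to a tail on which they stay uniformly below one. The Cauchy property is afterwards transferred from the points to the selections.

The purpose of this paper is to remove these intermediate steps. We keep the recursion of the second argument, but choose each selection within a geometric bound fixed in advance. A strict inequality makes the choice possible and is inherited by the next step. A single induction therefore constructs and bounds both sequences, with no loss in the contraction constant.

The ingredients are classical, and we claim no new fixed point principle. Lemma 3.1 condenses the estimates (3.4)–(3.7) of [5]. Choosing successive nearby values is Nadler's idea [6], and boundedness was removed from his theorem by Covitz and Nadler [9]. Induction with strict geometric bounds is familiar from the set-valued contraction principle of Dontchev and Hager [10]. For fixed point arguments on the graph of a set-valued mapping, see also Pasicki [11].

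The theorem of [5] is false as printed (Example 3.1), so it cannot be proved literally. The last step of its proof infers an inequality $\theta<1$ from a quadratic condition on the step size, and this inference omits a sign condition. We prove existence whenever $\theta<1$, which includes every case in which that step is valid. The convergence theorem of [5] also needs a condition on the selections, which we supply in Section 4.

## 2 Preliminaries

Throughout, $\mathcal H\neq\{0\}$ is a real Hilbert space, $I$ is its identity mapping, and $\rho>0$. We are given mappings $A,g,h:\mathcal H\to\mathcal H$ and $T,K:\mathcal H\to2^{\mathcal H}$. Each $T(x)$ is nonempty and closed, and each $K(x)$ is nonempty, closed and convex.

The problem of [5] asks for $x^*\in\mathcal H$ and $w^*\in T(x^*)$ with $g(x^*)\in K(x^*)$ and

$$
\big\langle \rho(Ax^*+w^*)+g(x^*)-h(x^*),\,h(y)-g(x^*)\big\rangle\ge0
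\quad\text{whenever } h(y)\in K(x^*). \tag{2.1}
$$

For $T=\{0\}$ this is the problem of [4]. If also $g=h=I$ and $K$ is constant, it is the classical variational inequality.

Let $P_C$ be the nearest point projection onto a nonempty closed convex set $C$. We need two standard facts [2].

**Lemma 2.1** *For $z\in\mathcal H$ and $v\in C$, we have $\langle P_Cz-z,\,v-P_Cz\rangle\ge0$. Moreover, $P_C$ is nonexpansive.*

*Proof* Put $p=P_Cz$. On $[0,1]$, the function $t\mapsto\|p+t(v-p)-z\|^2$ is smallest at $0$, which gives the inequality. For $p'=P_Cz'$, add the inequalities for $(z,v)=(z,p')$ and $(z',p)$. This gives $\|p-p'\|^2\le\langle z-z',p-p'\rangle$, so $\|p-p'\|\le\|z-z'\|$. □

As in [5], we assume the following.

**Assumption 2.1** There is $\vartheta>0$ such that
$$\|P_{K(x)}z-P_{K(y)}z\|\le\vartheta\|x-y\|\qquad(x,y,z\in\mathcal H).$$

**Definition 2.1** (i) A mapping $B:\mathcal H\to\mathcal H$ is *relaxed $(\phi_B,\gamma_B)$-cocoercive*, where $\phi_B,\gamma_B>0$, if
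$$\langle Bx-By,x-y\rangle\ge-\phi_B\|Bx-By\|^2+\gamma_B\|x-y\|^2\qquad(x,y\in\mathcal H).$$

(ii) The mapping $T$ is *$\zeta$-Lipschitz*, where $\zeta>0$, if
$$d\big(w,T(y)\big)\le\zeta\|x-y\|\qquad(x,y\in\mathcal H,\ w\in T(x)). \tag{2.2}$$
Here $d$ is the distance from a point to a set. By symmetry, (2.2) is exactly $\zeta$-Lipschitz continuity for the Hausdorff distance.

## 3 Existence results

From now on, each $B\in\{A,g,h\}$ is relaxed $(\phi_B,\gamma_B)$-cocoercive and $\mu_B$-Lipschitz, and Assumption 2.1 holds. Put

$$L_B(t)=\sqrt{1-2t(\gamma_B-\phi_B\mu_B^2)+t^2\mu_B^2}\qquad(t>0),$$

$$\kappa=\vartheta+L_g(1)+L_h(1),\qquad q=\kappa+L_A(\rho),\qquad\theta=q+\rho\zeta.$$

The constant $\kappa$ is that of [5], where $L_A(\rho)$ is denoted by $f(\rho)$. Define the single-valued mappings

$$Q(x,w)=P_{K(x)}\big(h(x)-\rho(Ax+w)\big),\qquad \Phi(x,w)=x-g(x)+Q(x,w).$$

**Lemma 3.1** *For all $x,y,w,u\in\mathcal H$,*
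$$\|\Phi(x,w)-\Phi(y,u)\|\le q\|x-y\|+\rho\|w-u\|. \tag{3.1}$$

*Proof* For $B\in\{A,g,h\}$ and $t>0$, expanding the square gives
$$\|x-y-t(Bx-By)\|^2\le\big(1-2t(\gamma_B-\phi_B\mu_B^2)+t^2\mu_B^2\big)\|x-y\|^2.$$
Thus $L_B(t)$ is real and is a Lipschitz constant for $I-tB$. In particular, $h-\rho A=(I-\rho A)-(I-h)$ has Lipschitz constant $L_A(\rho)+L_h(1)$. In $Q$, change first the set, using Assumption 2.1, and then the projected point, using nonexpansiveness:
$$\|Q(x,w)-Q(y,u)\|\le\big(\vartheta+L_A(\rho)+L_h(1)\big)\|x-y\|+\rho\|w-u\|. \tag{3.2}$$
The term $I-g$ contributes a further $L_g(1)\|x-y\|$. □

**Theorem 3.1** *Let $A,g,h$ be relaxed cocoercive and Lipschitz as above, let $K$ satisfy Assumption 2.1, and let $T$ be $\zeta$-Lipschitz with nonempty closed values. If*
$$\theta=\kappa+L_A(\rho)+\rho\zeta<1, \tag{3.3}$$
*then there are $x^*\in\mathcal H$ and $w^*\in T(x^*)$ with $x^*=\Phi(x^*,w^*)$, and this pair solves (2.1).*

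*Proof* Take any $x_0\in\mathcal H$ and $w_0\in T(x_0)$, and fix $r>\|\Phi(x_0,w_0)-x_0\|$. We construct $x_{n+1}=\Phi(x_n,w_n)$ and $w_{n+1}\in T(x_{n+1})$ so that
$$\|x_{n+1}-x_n\|<r\theta^n,\qquad\|w_{n+1}-w_n\|<\zeta r\theta^n. \tag{3.4}$$

The first inequality holds for $n=0$. If it holds for $n$, then (2.2) gives $d(w_n,T(x_{n+1}))<\zeta r\theta^n$, so some $w_{n+1}\in T(x_{n+1})$ satisfies the second. By (3.1),
$$\|x_{n+2}-x_{n+1}\|<qr\theta^n+\rho\zeta r\theta^n=r\theta^{n+1},$$
which completes the induction.

Since $\theta<1$, both sequences are Cauchy. Let $x^*$ and $w^*$ be their limits. Then
$$d\big(w^*,T(x^*)\big)\le\|w^*-w_n\|+\zeta\|x_n-x^*\|\to0,$$
so $w^*\in T(x^*)$. Continuity of $\Phi$ gives $x^*=\Phi(x^*,w^*)$, that is,
$$g(x^*)=P_{K(x^*)}\big(h(x^*)-\rho(Ax^*+w^*)\big).$$
Hence $g(x^*)\in K(x^*)$, and Lemma 2.1 with $v=h(y)$ gives (2.1). □

This completes the existence proof. We next compare (3.3) with the hypothesis printed in [5]. Set
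$$a=\mu_A^2-\zeta^2,\qquad b=\gamma_A-\phi_A\mu_A^2-\zeta(1-\kappa),\qquad c=\kappa(2-\kappa).$$
That hypothesis reads
$$
\Big|\rho-\frac ba\Big|<\frac{\sqrt{b^2-ac}}{a},\qquad a>0,\qquad b>\sqrt{ac},\qquad L_g(1)>0,\qquad L_h(1)>0. \tag{3.5}
$$

**Corollary 3.1** ([5, Theorem 3.1], corrected) *Let $A,g,h,K,T$ be as in Theorem 3.1, and assume (3.5) in place of (3.3). Then $\theta<1$ if and only if $\kappa+\rho\zeta<1$. In that case, (2.1) has a solution.*

*Proof* By (3.5),
$$(1-\kappa-\rho\zeta)^2-L_A(\rho)^2=-(a\rho^2-2b\rho+c)>0.$$
Thus $L_A(\rho)<|1-\kappa-\rho\zeta|$, and $\kappa+\rho\zeta<1$ implies $\theta<1$. The converse holds because $L_A(\rho)\ge0$. Now apply Theorem 3.1. □

The sign condition cannot be omitted, even when $\kappa<1$ and $T$ is single-valued.

**Example 3.1** Let $\mathcal H=\mathbb R^2$ and $A=g=h=I$. For $x=(\xi_1,\xi_2)$, put
$$s(x)=\tfrac12(\xi_1+\xi_2),\qquad T(x)=\{(-s(x),0)\},\qquad K(x)=\mathbb R\times\{s(x)+1\}.$$
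The function $s$ is $2^{-1/2}$-Lipschitz, and $P_{K(x)}z=(z_1,s(x)+1)$. We may therefore take $\vartheta=3/4$ and $\zeta=4/5$.

The identity is relaxed $(\phi,\gamma)$-cocoercive whenever $\gamma\le1+\phi$. Choose
$$\mu_B=\phi_B=1\quad(B=A,g,h),\qquad\gamma_A=2,\qquad\gamma_g=\gamma_h=2-\tfrac1{3200}. \tag{3.6}$$
Then $L_g(1)=L_h(1)=1/40$, $\kappa=4/5$, and $(a,b,c)=(9/25,\,21/25,\,24/25)$. Condition (3.5) reduces to $|\rho-7/3|<5/3$, so all hypotheses of [5, Theorem 3.1] hold with $\rho=1$.

However, (2.1) has no solution for any $\rho>0$. Feasibility of $x$ requires $\xi_2=s(x)+1$. Testing with $y=x\pm(1,0)$ gives $\xi_1=s(x)$. Adding these equations yields $2s(x)=2s(x)+1$, a contradiction.

**Remark 1** Take $K\equiv\mathcal H$, $A=g=h=I$, $\rho=1$ and $T=-S$. The constants can be chosen with $q$ arbitrarily small, and (2.1) becomes $x^*\in S(x^*)$. Thus Theorem 3.1 contains Nadler's theorem for set-valued contractions of $\mathcal H$. Any proof must supply or cite that much, and the induction (3.4) supplies it.

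**Remark 2** The mapping used in [5] is $F(x)=\{\Phi(x,w):w\in T(x)\}$. To see that its values need not be closed, let $e_0,e_1,\dots$ be orthonormal. Take $A=g=h=I$, $\rho=1$ and $K\equiv\mathbb Re_0$. Let $T$ have the constant closed bounded value $\{-e_0/n-e_n:n\ge1\}$. Then $F(x)=\{e_0/n:n\ge1\}$. Our proof is unaffected, because it takes a limit of the selections themselves.

## 4 Iterative algorithm and convergence

The proof of Theorem 3.1 is already an iterative method. Summing (3.4) gives, for every $n\ge0$,
$$\|x_n-x^*\|\le\frac{r\theta^n}{1-\theta},\qquad\|w_n-w^*\|\le\frac{\zeta r\theta^n}{1-\theta}.$$

The estimates (3.1) and (3.2) also handle the following scheme of Ishikawa type [12], which is Algorithm 2 of [5].

**Algorithm 1** Given $x_0\in\mathcal H$ and $\alpha_n,\beta_n\in[0,1]$, compute
$$
\begin{aligned}
y_n&=(1-\beta_n)x_n+\beta_n\Phi(x_n,w_n), && w_n\in T(x_n),\\
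x_{n+1}&=(1-\alpha_n)x_n+\alpha_n\big[x_n-g(x_n)+Q(y_n,u_n)\big], && u_n\in T(y_n).
\end{aligned}
$$

Theorem 4.1 of [5] places no restriction on the selections, but one is needed. Take $\mathcal H=\mathbb R$, $K\equiv\mathbb R$, $A=g=h=I$, $T\equiv[-1,1]$ and $\rho=1$. With the constants (3.6) and $\vartheta=\zeta=1/20$, both (3.3) and (3.5) hold. For $\alpha_n=1$ the scheme gives $x_{n+1}=-u_n$, which diverges when $u_n=(-1)^n$.

**Theorem 4.1** *Under the hypotheses of Theorem 3.1, let $(x^*,w^*)$ be a pair given by that theorem. Suppose that $\sum_n\alpha_n=\infty$ and that the selections in Algorithm 1 satisfy*
$$\|w_n-w^*\|\le\zeta\|x_n-x^*\|+\varepsilon_n,\qquad\|u_n-w^*\|\le\zeta\|y_n-x^*\|+\varepsilon_n, \tag{4.1}$$
*where $0\le\varepsilon_n\to0$. Then $x_n\to x^*$ and $w_n\to w^*$ strongly.*

*Proof* Write $E_n=\|x_n-x^*\|$ and $t_n=(1-\theta)\alpha_n$. By (3.1) and (4.1),
$$\|y_n-x^*\|\le(1-\beta_n)E_n+\beta_n(\theta E_n+\rho\varepsilon_n)\le E_n+\rho\varepsilon_n.$$
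Using (3.2), (4.1) and the Lipschitz bound for $I-g$, we obtain
$$
\begin{aligned}
E_{n+1}&\le(1-\alpha_n)E_n+\alpha_n\big[L_g(1)E_n+(\theta-L_g(1))\|y_n-x^*\|+\rho\varepsilon_n\big]\\
&\le(1-t_n)E_n+2\rho\alpha_n\varepsilon_n.
\end{aligned}
$$
Fix $\delta>0$. For all large $n$ we have $2\rho\varepsilon_n\le(1-\theta)\delta$, and hence $E_{n+1}-\delta\le(1-t_n)(E_n-\delta)$. Since $0\le t_n<1$ and $\sum t_n=\infty$, it follows that $\limsup E_n\le\delta$. Thus $x_n\to x^*$, and (4.1) gives $w_n\to w^*$. □

**Remark 3** Condition (4.1) is automatic when $T$ is single-valued. It also covers the inequalities tacitly used in the proof of [5, Theorem 4.1]: take $\varepsilon_n=0$ and enlarge $\zeta$ slightly, keeping $\theta<1$.

In general, (4.1) can be arranged without knowing the solution. Let $v_n\to w^*$ be the selections constructed in the proof of Theorem 3.1. Choose $w_n\in T(x_n)$ and $u_n\in T(y_n)$ with
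$$\|w_n-v_n\|\le d(v_n,T(x_n))+2^{-n},\qquad\|u_n-v_n\|\le d(v_n,T(y_n))+2^{-n}.$$
By (2.2) and the triangle inequality, (4.1) then holds with $\varepsilon_n=2\|v_n-w^*\|+2^{-n}$.

## 5 Conclusion

Under the cocoercivity and Lipschitz assumptions of [5] and the condition $\theta<1$, solvability of (2.1) follows from the estimate (3.1) and the induction (3.4). The argument needs no auxiliary set-valued mapping, approximation parameter or fixed point theorem, and the values of $T$ need not be bounded. The step-size condition of [5] yields $\theta<1$ exactly when $\kappa+\rho\zeta<1$, and without this restriction a solution may fail to exist. The same estimates give convergence of the Ishikawa scheme when $\sum\alpha_n=\infty$ and the selections satisfy (4.1).
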